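\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\q}{q}

\title{Anti-windup-like Compensation of Input Quantization\\ within a Universal Factor of the Worst-Case Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a universal constant, how much of the effect of uniform input quantization can be removed from a nominally stable discrete-time linear control loop. The error is the ultimate deviation of the plant state from its unquantized response, measured in a quadratic seminorm, in the worst case over bounded references. Its infimum over all causal compensators that keep the plant state bounded lies between $\mu$ and $80\mu$. Here $\mu$ is the covering radius of the lattice of input levels in a metric obtained from a Riccati equation. The factor does not depend on the numbers of states, inputs and outputs, or on the poles and zeros. The upper bound comes from a nonlinear anti-windup-like correction of the controller output. For every seminorm, such a correction turns the root-mean-square prediction of the white-noise model of quantization into a deterministic bound, at the cost of a universal factor. For single-input plants whose unstable eigenvalues have a product of modulus at least two, the lower bound $2\mu/5$ holds without any reference. For the quantizer that truncates toward zero, we also characterize the linear output corrections whose algebraic loop is well posed.
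\end{abstract}

\noindent\textbf{Keywords:} Quantized control, anti-windup-like compensation, performance limits, covering radius, invariant sets.

\section{Introduction}
\subsection{Background and motivation}
An actuator with discrete levels generally cannot drive an unstable plant to rest \cite{Del}. The natural objective is then to confine the state to a small set \cite{PB,FGT}. One way to shrink this set without redesigning the controller is to feed back the quantization error, as anti-windup schemes do with the saturation excess \cite{ST,ZT}. Alsamadi, Ferrante and Tarbouriech \cite{AFT} inject the error into the controller state through a static gain. They give sufficient matrix inequalities for finite-time convergence into a prescribed ellipsoid. They leave open the use of a second correction at the controller output, which creates a discontinuous algebraic loop.

Sufficient conditions do not tell how small the error could be made by the best compensator. The closest answers concern dynamic quantizers. Azuma and Sugie found the best \emph{linear} error feedback in closed form for square minimum-phase plants with an invertible first Markov parameter \cite{ASa}, and used linear programming for nonminimum-phase plants \cite{ASb}. Okajima \cite{Oka} gives a recent account and an extension to periodic plants. In those works optimality is relative to a linear class, and the worst-case error is the $\ell_1$ norm of an impulse response. Picasso and Bicchi \cite{PB} bound the size of invariant sets from below for single-input plants.

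Engineering practice relies on a more optimistic estimate. The quantization error is treated as uniform white noise \cite{Ben}, so that an $\ell_2$ norm replaces the $\ell_1$ norm. By itself, this estimate guarantees nothing about the worst case.

\subsection{Contributions}
We show that a nonlinear correction at the controller output makes the white-noise estimate a guarantee, up to a universal constant. For any seminorm and any number of inputs, the error can be kept forever below $107$ times its predicted root-mean-square value (Theorem~\ref{th:white}).

This yields the main result (Theorem~\ref{th:main}). For quadratic seminorms, which describe the ellipsoids of \cite{AFT}, the least worst-case error $\gamma^*$ over bounded references satisfies
\[
\mu\le\gamma^*\le 80\mu ,
\]
where $\mu$ is a covering radius in the input space. The competitors are all causal compensators that keep the plant state bounded, and the only assumption on the loop is nominal stability. For sufficiently unstable single-input plants, $\mu$ also determines, up to constants, the smallest attractor in the reference-free setting of \cite{AFT} (Theorem~\ref{th:reg}).

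We also settle the well-posedness question raised in \cite{AFT}. For the quantizer used there, a linear output correction gives a well-posed loop exactly when its gain is strictly triangular after reordering the channels (Theorem~\ref{th:loop}). Two examples show that well-posed linear error feedback cannot achieve any universal factor.

The proof of Theorem~\ref{th:white} owes its outline to discrepancy theory. Banaszczyk \cite{Ban} eliminates decisions one at a time while keeping a convex set large. In their proof of the Koml\'os conjecture, Guo, Fang and Lu \cite{GFL} found a notion of largeness that survives each elimination without loss, thanks to an inequality of Brunn--Minkowski type; see also \cite{KL}. Those theorems choose signs offline and control one final sum. Here a lattice point must be chosen causally against an arbitrary input, and a constraint must hold at every time. For this we use a different notion of largeness, the probability of surviving repeated resampling.

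Section~\ref{sec:pb} formulates the problem and Section~\ref{sec:main} solves it. Section~\ref{sec:design} discusses design and algebraic loops. Section~\ref{sec:ex} contains three examples, and Section~\ref{sec:con} concludes. Standard tools are collected in Appendix~\ref{app}.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $|x|_U=(x^\top Ux)^{1/2}$ for $U\succeq0$. Seminorms of this form are called \emph{quadratic}. The spectral radius of $A$ is $\rho(A)$ and its pseudoinverse is $A^\dagger$. The vector of ones is $\mathbf 1$, and $a_+=\max\{a,0\}$. Probability and expectation are $\Pb$ and $\Ex$. Logarithms are natural.

\section{Problem Statement}\label{sec:pb}
The plant and the controller are
\begin{equation}\label{eq:loop}
\begin{aligned}
x_p^+&=A_px_p+B_p\q_\Theta(u_p), & y_p&=C_px_p,\\
x_c^+&=A_cx_c+B_cy_p+v_1, & y_c&=C_cx_c+D_cy_p+r, \qquad u_p=y_c+v_2 ,
\end{aligned}
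\end{equation}
with $x_p\in\R^{n_p}$, $x_c\in\R^{n_c}$ and $u_p\in\R^m$. The signal $r$ is a reference, and $v_1,v_2$ are corrections. The $i$th component of $\q_\Theta(u)$ is $\theta_i\operatorname{sign}(u_i)\lfloor|u_i|/\theta_i\rfloor$, with $\theta_i>0$. We write $\psi_\Theta(u)=\q_\Theta(u)-u$. The setting of \cite{AFT} is $r=0$, $v_2=0$ and $v_1=E\psi_\Theta(y_c)$. Before Section~\ref{sec:alg}, we use only that $\q_\Theta$ takes values in the lattice
\[
\Lambda=\theta_1\Z\times\dots\times\theta_m\Z ,
\]
fixes its points, and has bounded error.

Let $x=(x_p,x_c)$. The \emph{nominal response} $\bar x=(\bar x_p,\bar x_c)$, obtained without quantizer and corrections, satisfies $\bar x(0)=x(0)$ and
\begin{equation}\label{eq:nom}
\bar x^+=A_{CL}\bar x+\begin{bmatrix}B_p\\0\end{bmatrix}r,\qquad
A_{CL}=\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c\\B_cC_p&A_c\end{bmatrix}.
\end{equation}
The nominal input is $\bar u=H\bar x+r$, where $H=[D_cC_p\ \ C_c]$. \emph{We assume throughout that $\rho(A_{CL})<1$.} In particular, $(A_p,B_p)$ is stabilizable.

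A \emph{causal compensator} is any deterministic rule that selects $v_1(j)$ and $v_2(j)$ from $j$, $x(0)$ and $r(0),\dots,r(j)$. It is \emph{admissible} if $x_p$ is bounded for every $x(0)$ and every bounded $r$.

\begin{problem}\label{pb}
Given $U\succeq0$ of size $n_p$, determine
\[
\gamma^*=\inf_{\text{admissible compensators}}\ \ \sup_{x(0),\ r\text{ bounded}}\ \ \limsup_{j\to\infty}|x_p(j)-\bar x_p(j)|_U .
\]
\end{problem}

Let $\gamma_0^*\le\gamma^*$ be the same quantity when only $r=0$ is considered. Then $\bar x\to0$, so $\gamma_0^*$ is the best ultimate bound on $|x_p|_U$.

The answer involves the following objects. For $\eta>0$, let $P_\eta$ and $K_\eta$ be the cost matrix and the gain of the linear-quadratic regulator for $(A_p,B_p)$ with state weight $U+\eta I$ and input weight $\eta I$. Put $G_\eta=\eta I+B_p^\top P_\eta B_p$. Then $\rho(A_p+B_pK_\eta)<1$, and the Riccati equation says that, for all $\xi$ and $w$,
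\begin{equation}\label{eq:ric}
|\xi|^2_{U+\eta I}+\eta|w|^2+|A_p\xi+B_pw|^2_{P_\eta}-|\xi|^2_{P_\eta}=|w-K_\eta\xi|^2_{G_\eta}.
\end{equation}
As $\eta\downarrow0$, the matrix $P_\eta$ decreases to a limit $P$. The value $|\xi|_P^2$ is the infimum of $\sum_j|\xi(j)|_U^2$ over square-summable state and input trajectories of $(A_p,B_p)$ starting at $\xi$. Define
\begin{equation}\label{eq:mu}
G=B_p^\top PB_p,\qquad \mu=\max_{y\in\R^m}\ \inf_{\lambda\in\Lambda}|\lambda-y|_G .
\end{equation}
The maximum exists because the inner infimum is continuous and periodic in $y$.

\begin{remark}
The number $\mu$ is the covering radius of $\Lambda$ for $|\cdot|_G$. It does not depend on the nominal controller. For $m=1$ it equals $\theta_1\sqrt G/2$.
\end{remark}

\section{Main results}\label{sec:main}
\subsection{From the white-noise model to an invariant set}
A \emph{cell} is a convex body $V=-V$ whose translates by $\Lambda$ tile $\R^m$. Examples are the box $V_\Theta=\prod_i[-\theta_i/2,\theta_i/2]$ and the Voronoi cell of $\Lambda$ for any positive definite quadratic form.

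In this subsection we fix a cell $V$, a seminorm $\|\cdot\|$ on $\R^n$, and matrices $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ with $\rho(A)<1$. The white-noise prediction $\sigma\ge0$ is defined by
\begin{equation}\label{eq:sigma}
\sigma^2=\Ex\Big\|\sum_{l\ge0}A^lBd_l\Big\|^2,\qquad d_0,d_1,\dots\text{ independent and uniform on }V.
\end{equation}
We set $\kappa=80$ if the seminorm is quadratic, and $\kappa=107$ otherwise. The aim is to keep the state of $\xi^+=A\xi+Bw$ in $\{\|\xi\|\le\kappa\sigma\}$ when, at each step, $w$ must be taken from an arbitrarily prescribed translate of $\Lambda$.

Let $\Omega=8V$, and let $\nu$ be the uniform probability on $\Omega$. A point of $\Omega^T$ consists of $T$ blocks. A \emph{schedule} is a word $s=(s_1,\dots,s_N)$, $N\ge0$, with letters in $\{1,\dots,T\}$. It defines random points $X^0,\dots,X^N$ of $\Omega^T$ as follows. The point $X^0$ is uniform, and $X^i$ is obtained from $X^{i-1}$ by replacing block $s_i$ with a fresh sample from $\nu$. Each $X^i$ is uniform on $\Omega^T$, and all of them are linear functions of one vector $Z$ that is uniform on $\Omega^{T+N}$.

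\begin{definition}
For a compact convex set $\mathcal K\subset\Omega^T$, let $p_s(\mathcal K)=\Pb(X^0,\dots,X^N\in\mathcal K)$. The set is \emph{persistent} if there is $c>0$ such that $p_s(\mathcal K)\ge c\,2^{-N/2}$ for every $N$ and every schedule $s$ of length $N$.
\end{definition}

For $T=0$, the space $\Omega^0$ is a single point, and persistent means nonempty. We will show that the set of acceptable input sequences is persistent, and that eliminating the last input preserves persistence. The first lemma is a convex variant of the entropy argument of Spencer \cite{Spe}.

\begin{lemma}\label{lem:joint}
Let $Z$ be uniform on a convex body. Let $f_1,\dots,f_k$ be continuous nonnegative convex functions on it, with $\Ex f_i(Z)\le b$ for some $b>0$. Then
\[
\Pb\big(f_i(Z)\le2b\text{ for all }i\big)\ge4^{-k}.
\]
\end{lemma}
\begin{proof}
The function $\Psi(a)=-\log\Pb(f_i(Z)\le a_i\text{ for all }i)$ is nonincreasing in each variable, and it is convex by Lemma~\ref{lem:BM}. Let $Y_i=\lfloor f_i(Z)/b\rfloor+1$. The vector $Y$ takes finitely many values, and $\Ex Y_i\le2$. If $p(y)=\Pb(Y=y)$, then $\Psi(by)\le-\log p(y)$. Jensen's inequality gives
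\[
\Psi(2b\mathbf 1)\le\Ex\Psi(bY)\le-\sum_yp(y)\log p(y)\le(\log2)\sum_i\Ex Y_i\le k\log4 .
\]
The third step is Gibbs' inequality for the probability $2^{-\sum_iy_i}$ on $\{1,2,\dots\}^k$.
\end{proof}

For $w\in\Omega^T$ and $0\le t\le T$, write $\xi_t(w)=\sum_{k=1}^tA^{t-k}Bw_k$.

\begin{lemma}\label{lem:start}
For every $T\ge1$, the set $\mathcal K_T=\{w\in\Omega^T:\|\xi_t(w)\|\le\kappa\sigma,\ 1\le t\le T\}$ is persistent.
\end{lemma}
\begin{proof}
Let $z_l=A^lBW_l$, where $W_0,W_1,\dots$ are independent with law $\nu$, and let $z=\sum_lz_l$. Thus $\Ex\|z\|^2=64\sigma^2$. Averaging over $z$, define
\[
\phi_t(w)=\Ex\|\xi_t(w)+A^tz\| .
\]
This function is continuous and convex. It dominates $\|\xi_t(w)\|$ because $z$ is centered. Its mean over $\Omega^T$ is $\Ex\|z\|\le8\sigma$. If $\sigma=0$, it follows that $\mathcal K_T=\Omega^T$. So assume $\sigma>0$.

\emph{Step 1: influence of one block.} Let $(z_l')$ be an independent copy of $(z_l)$, and set
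\[
\iota_l=\tfrac12\Ex\big(\|z\|-\|z-z_l+z_l'\|\big)^2=\Ex\big(\|z\|-\|z-z_l+z_l'\|\big)_+^2 ,
\]
with $\iota_l=0$ for $l<0$. We claim that
\begin{equation}\label{eq:inf}
\sum_l\iota_l\le\bar\iota,\qquad
\bar\iota=\begin{cases}64\sigma^2&\text{for a quadratic seminorm,}\\128\sigma^2&\text{otherwise.}\end{cases}
\end{equation}
In the quadratic case, $\iota_l\le\frac12\Ex\|z_l-z_l'\|^2=\Ex\|z_l\|^2$, and these numbers add up to $\Ex\|z\|^2$.

In general we use a standard argument \cite{BLM}. Choose, measurably in $z$, a linear functional $\ell$ with $\ell(z)=\|z\|$ and $|\ell(\cdot)|\le\|\cdot\|$. Then $\|z\|-\|z-z_l+z_l'\|\le\ell(z_l)-\ell(z_l')$. Since $z_l'$ is centered and independent of $(\ell,z_l)$,
\[
\sum_l\iota_l\le\Ex\sum_l\ell(z_l)^2+\Ex\sum_l\ell(z_l')^2 .
\]
With independent random signs $\epsilon_l$, we have $\sum_l\ell(z_l)^2=\Ex_\epsilon\,\ell(\sum_l\epsilon_lz_l)^2\le\Ex_\epsilon\|\sum_l\epsilon_lz_l\|^2$. By the symmetry of $\nu$, the last quantity has mean $64\sigma^2$. The same bound applies to $(z_l')$, which proves \eqref{eq:inf}.

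\emph{Step 2: splitting a schedule.} Fix a schedule $s$ of length $N$. For each $t$, split $\{0,\dots,N\}$ from left to right into runs $\{i_0,\dots,i_1\}$, each as long as possible subject to
\[
\sum_{i_0<i\le i_1}\iota_{t-s_i}\le4\bar\iota .
\]
For every run but the last, the sum over $i_0<i\le i_1+1$ exceeds $4\bar\iota$, and these ranges are disjoint. Hence there are at most $1+\sum_i\iota_{t-s_i}/(4\bar\iota)$ runs. By \eqref{eq:inf}, the total number of runs over $t=1,\dots,T$ is at most $T+N/4$.

\emph{Step 3: the maximum over a run.} Fix $t$ and one of its runs. Let $c_i$ be the average of $\phi_t$ over block $s_i$, the other blocks being those shared by $X^{i-1}$ and $X^i$. Put
\[
\Delta_i=\phi_t(X^i)-c_i,\qquad\Delta_i'=\phi_t(X^{i-1})-c_i .
\]
The sample inserted at step $i$ is independent of $X^0,\dots,X^{i-1}$, so the $\Delta_i$ are martingale differences. The sample discarded at step $i$ is independent of $X^i,\dots,X^N$, so the $\Delta_i'$ are martingale differences in reversed time. Applying Jensen's inequality to the average that defines $\phi_t$ gives
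\[
\Ex\Delta_i^2=\Ex(\Delta_i')^2=\tfrac12\Ex\big(\phi_t(X^i)-\phi_t(X^{i-1})\big)^2\le\iota_{t-s_i}.
\]
For $i$ in the run, we use the forward-backward decomposition of \cite{LZ}:
\[
\phi_t(X^i)=\Big(\phi_t(X^{i_0})-\sum_{i_0<k\le i_1}\Delta_k'\Big)+\sum_{i_0<k\le i}\Delta_k+\sum_{i<k\le i_1}\Delta_k' .
\]
The bracket does not depend on $i$ and has mean at most $8\sigma$. Lemma~\ref{lem:mart}, applied to each of the other two sums, gives
\[
\Ex\max_{i_0\le i\le i_1}\phi_t(X^i)\le b:=8\sigma+4\sqrt{\bar\iota}.
\]
Here $2b=80\sigma$ in the quadratic case, and $2b=(16+64\sqrt2)\sigma<107\sigma$ otherwise.

The maxima over the runs are continuous nonnegative convex functions of $Z$. Lemma~\ref{lem:joint} therefore yields $p_s(\mathcal K_T)\ge4^{-T-N/4}=4^{-T}2^{-N/2}$.
\end{proof}

In the next lemma the constant $c$ deteriorates, but the rate $2^{-N/2}$ does not. This is why the final bound is independent of the horizon.

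\begin{lemma}\label{lem:elim}
Let $T\ge1$, and let $\mathcal K\subset\Omega^T$ be persistent. Write $\mathcal K(x)=\{w\in\Omega:(x,w)\in\mathcal K\}$. Then
\[
\mathcal K'=\{x\in\Omega^{T-1}:\nu(\mathcal K(x))\ge1/8\}
\]
is compact, convex and persistent.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:BM}, $f(x)=-\log\nu(\mathcal K(x))$ is convex and lower semicontinuous. So $\mathcal K'=\{f\le\log8\}$ is compact and convex. Let $c$ be a persistence constant for $\mathcal K$. Fix a schedule $s$ of length $N$ with letters in $\{1,\dots,T-1\}$, and let $X^0,\dots,X^N\in\Omega^{T-1}$ be the associated points. Define
\[
\Psi(a)=-\log\Pb\big(f(X^i)\le a_i,\ 0\le i\le N\big).
\]
This function is convex, lower semicontinuous and nonincreasing in each variable. It is finite somewhere, because $p_s(\mathcal K)>0$. Its value at $(\log8)\mathbf 1$ is $-\log p_s(\mathcal K')$. Since $\Psi$ is the supremum of its affine minorants, it suffices to prove that $e^{-\beta}\ge\frac c2\,2^{-N/2}$ whenever
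\begin{equation}\label{eq:minor}
\Psi(a)\ge\beta-\sum_{i=0}^Ng_i(a_i-\log8)\qquad\text{for all }a .
\end{equation}
Monotonicity of $\Psi$ forces $g_i\ge0$.

We use the slopes $g_i$ to decide when to resample block $T$. Let $\tau_i=\sum_{k<i}g_k$, $\Gamma=\tau_{N+1}$ and $L=\lfloor2\Gamma\rfloor$. On the real line, place the letter $s_i$ at $\tau_i$ for $1\le i\le N$, and the letter $T$ at $l/2$ for $1\le l\le L$. Read the letters from left to right, breaking ties so as to keep the order of $s$. This gives a schedule $\hat s$ of length $N+L$.

The points associated with $\hat s$ are pairs $(X^i,W_l)$, where $W_0,\dots,W_L$ are independent samples from $\nu$, independent of the $X^i$. Write $i\sim l$ if the pair $(X^i,W_l)$ occurs. Every $i$ and every $l$ belongs to some such pair. Let $g_{il}$ be the length of $[\tau_i,\tau_{i+1}]\cap[l/2,(l+1)/2]$. Then
\begin{equation}\label{eq:gil}
\sum_{l=0}^Lg_{il}=g_i,\qquad\sum_{i=0}^Ng_{il}\le\tfrac12,\qquad g_{il}>0\ \Longrightarrow\ i\sim l .
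\end{equation}

Given the $X^i$, the probability that all pairs lie in $\mathcal K$ is at most $\prod_l\min_{i\sim l}e^{-f(X^i)}$. Let $\zeta_0,\dots,\zeta_L$ be further independent exponential variables of mean one. The last product is the conditional probability that $f(X^i)\le\zeta_l$ whenever $i\sim l$. Therefore
\[
p_{\hat s}(\mathcal K)\le\Ex\,e^{-\Psi(a)},\qquad\text{where } a_i=\min_{l:\,i\sim l}\zeta_l .
\]
By \eqref{eq:gil}, $\sum_ig_ia_i\le\frac12\sum_l\zeta_l$. Using \eqref{eq:minor}, $\Ex e^{\zeta_l/2}=2$ and $\Gamma\ge L/2$, we obtain
\[
c\,2^{-(N+L)/2}\le p_{\hat s}(\mathcal K)\le e^{-\beta}\,8^{-\Gamma}\,2^{L+1}\le2e^{-\beta}\,2^{-L/2}.
\]
This is the required inequality.
\end{proof}

\begin{theorem}\label{th:white}
Let $\rho(A)<1$, let $V$ be a cell, let $\|\cdot\|$ be any seminorm, and let $\sigma$ be given by \eqref{eq:sigma}. Let $\kappa=107$, or $\kappa=80$ if the seminorm is quadratic. There is a compact convex set $S=-S$ with $0\in S\subset\{\xi:\|\xi\|\le\kappa\sigma\}$ and the following property. For every $\xi\in S$ and every $y\in\R^m$, some $\lambda=\lambda(\xi,y)\in\Lambda$ satisfies
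\begin{equation}\label{eq:select}
\lambda-y\in8V,\qquad A\xi+B(\lambda-y)\in S .
\end{equation}
\end{theorem}
\begin{proof}
The set $\mathcal R=\sum_{l\ge0}A^lB\Omega$ is compact, convex and symmetric, and it contains every $\xi_t(w)$. In the spirit of the classical backward recursion \cite{Ber}, define
\[
S_0=\{\xi\in\mathcal R:\|\xi\|\le\kappa\sigma\},\qquad
S_{k+1}=\big\{\xi\in S_0:\nu\{w:A\xi+Bw\in S_k\}\ge1/8\big\}.
\]
By induction and Lemma~\ref{lem:BM}, these sets are compact, convex, symmetric and decreasing. A second induction shows that $k$ applications of $\mathcal K\mapsto\mathcal K'$ turn $\mathcal K_T$ into
\[
\{w\in\Omega^{T-k}:\ \xi_t(w)\in S_0\text{ for }t\le T-k,\ \ \xi_{T-k}(w)\in S_k\}.
\]
By Lemmas~\ref{lem:start} and~\ref{lem:elim}, this set is nonempty for $k=T$. Thus $0\in S_T$ for all $T$, and $S=\bigcap_kS_k$ contains $0$.

Fix $\xi\in S$. The set $D=\{w\in\Omega:A\xi+Bw\in S\}$ is compact and convex. It is a decreasing intersection of sets of measure at least $1/8$, so $\nu(D)\ge1/8$. Since $D/8\subset V$ and $V$ tiles, the image of $D/8$ in the torus $\R^m/\Lambda$ has normalized measure at least $1/8$. By convexity, $D$ is the sum of eight copies of $D/8$. Lemma~\ref{lem:torus} shows that the image of $D$ has measure one. Being compact, it is the whole torus. Hence $D$ meets $\Lambda-y$ for every $y$.
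\end{proof}

\subsection{The optimal worst-case error}
Letting $\eta\downarrow0$ in \eqref{eq:ric} shows that the quadratic form $|\xi|_U^2+|A_p\xi+B_pw|_P^2-|\xi|_P^2$ is nonnegative. Its block in $w$ is $G$. Completing the square with $K=-G^\dagger B_p^\top PA_p$ gives
\begin{equation}\label{eq:diss}
|\xi|_U^2+|A_p\xi+B_pw|_P^2-|\xi|_P^2\ge|w-K\xi|_G^2 .
\end{equation}
Completion of squares is a familiar way to turn a quadratic cost into a nearest-point problem \cite{QGD}, and it gives the lower bound below. The upper bound rests on Theorem~\ref{th:white}.

\begin{theorem}\label{th:main}
For every loop \eqref{eq:loop} with $\rho(A_{CL})<1$ and every $U\succeq0$,
\[
\mu\le\gamma^*\le80\mu .
\]
Moreover, for each $\varepsilon>0$ there is an admissible time-invariant compensator with $n_p$ states, started at zero and measuring only $y_c$, such that $|x_p(j)-\bar x_p(j)|_U\le80\mu+\varepsilon$ for all $j$, $x(0)$ and $r$.
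\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix an admissible compensator, an initial state, and a maximizer $y^*$ in \eqref{eq:mu}. The mismatch $\xi=x_p-\bar x_p$ obeys $\xi^+=A_p\xi+B_pw$ with $w=\q_\Theta(u_p)-\bar u$ and $\xi(0)=0$. Both $\xi(j)$ and $\bar x(j)$ are determined by $r(0),\dots,r(j-1)$. So we can recursively choose $r(j)\in V_\Theta$ such that
\[
H\bar x(j)+r(j)+K\xi(j)\in y^*+\Lambda .
\]
Then $w-K\xi\in\Lambda-y^*$ at all times. Summing \eqref{eq:diss} gives
\[
\sum_{j<T}|\xi(j)|_U^2+|\xi(T)|_P^2\ge T\mu^2 .
\]
The reference is bounded, hence so is $\xi$. It follows that $\limsup_j|\xi(j)|_U\ge\mu$.

\emph{Upper bound.} Let $\mu_\eta$ be the covering radius of $\Lambda$ for $|\cdot|_{G_\eta}$. As $\eta\downarrow0$, the continuous periodic functions $y\mapsto\inf_\lambda|\lambda-y|_{G_\eta}$ decrease to the continuous function $y\mapsto\inf_\lambda|\lambda-y|_G$. By Dini's theorem, $\mu_\eta\to\mu$.

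Apply Theorem~\ref{th:white} with $A=A_p+B_pK_\eta$, $B=B_p$, the seminorm $|\cdot|_U$, and the Voronoi cell $V$ of $\Lambda$ for $G_\eta$. Identity \eqref{eq:ric} with $w=K_\eta\xi$ implies $\sum_l|A^l\xi|_U^2\le|\xi|_{P_\eta}^2$. Thus, for $d$ uniform on $V$,
\[
\sigma^2=\sum_{l\ge0}\Ex|A^lB_pd|_U^2\le\Ex|d|_{G_\eta}^2\le\mu_\eta^2 .
\]
We insert the selection \eqref{eq:select} into the model-recovery structure of anti-windup design \cite{ZT}. With $\tilde y=y_c-D_cC_p\xi$ and $\xi(0)=0$, let
\begin{equation}\label{eq:comp}
\begin{aligned}
u_p&=\lambda(\xi,\tilde y+K_\eta\xi), &\qquad \xi^+&=A_p\xi+B_p(u_p-\tilde y),\\
v_1&=-B_cC_p\xi, & v_2&=u_p-y_c .
\end{aligned}
\end{equation}
Since $\xi^+=A\xi+B_p(u_p-\tilde y-K_\eta\xi)$, the state $\xi$ remains in the compact set $S$. Since $u_p\in\Lambda$, we have $\q_\Theta(u_p)=u_p$. Substitution in \eqref{eq:loop} now shows that $(x_p-\xi,x_c)$ solves \eqref{eq:nom}. Hence $x_p-\bar x_p=\xi$, the compensator is admissible, and $|\xi|_U\le80\mu_\eta$. It remains to take $\eta$ small.
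\end{proof}

\subsection{Regulation without a reference}
If $\rho(A_p)<1$, the zero input gives $\gamma_0^*=0$. The next result shows that, for a sufficiently unstable single-input plant, the initial condition is almost as harmful as the worst reference. Its proof combines \eqref{eq:diss} with the volume count behind data-rate theorems \cite{NE}; compare the rate-cost bounds of \cite{KH}. Let $\alpha_1,\dots,\alpha_d$ be the eigenvalues of $A_p$ of modulus greater than one, with multiplicity, and let $\mathcal M=\prod_i|\alpha_i|$.

\begin{theorem}\label{th:reg}
If $m=1$ and $\mathcal M\ge2$, then $\frac25\mu\le\gamma_0^*\le80\mu$.
\end{theorem}
\begin{proof}
Only the lower bound needs proof. Rescale the input so that $\theta_1=1$, and assume $G>0$. Let $\mathcal X$ be the real invariant subspace of $A_p$ associated with $\alpha_1,\dots,\alpha_d$. Call $x_0\in\mathcal X$ \emph{good} if some integer input sequence $u$ produces from it a bounded trajectory with $\limsup_j|x_p(j)|_U<\frac25\mu=\sqrt G/5$. We show that the good points have measure zero in $\mathcal X$.

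For such a trajectory, put $e=u-Kx_p$. Summing \eqref{eq:diss} gives
\begin{equation}\label{eq:small}
\limsup_{T\to\infty}\frac1T\sum_{j<T}e(j)^2<\frac1{25}.
\end{equation}
In terms of formal power series $\hat e(z)=\sum_je(j)z^j$,
\[
\hat e=W\hat u-K(I-zA_p)^{-1}x_0,\qquad W(z)=1-zK(I-zA_p)^{-1}B_p .
\]
The Blaschke product $b(z)=\prod_i(1-\alpha_iz)/(\bar\alpha_i-z)$ has real coefficients, and $|b(0)|=1/\mathcal M$. Multiplying a series by $b$ does not increase the Euclidean norm of its first $T$ coefficients. Since $x_0\in\mathcal X$, the function $b(z)K(I-zA_p)^{-1}x_0$ has no pole in the closed unit disc, so its coefficients are square summable.

Write the first $T$ coefficients of $\mathcal M\,bW\hat u$ as $\mathcal T\mathbf u$, where $\mathbf u=(u(0),\dots,u(T-1))$. The matrix $\mathcal T$ is lower triangular, has diagonal entries $\pm1$, and does not depend on $x_0$. By \eqref{eq:small}, for all large $T$,
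\begin{equation}\label{eq:words}
|\mathcal T\mathbf u|^2\le\mathcal M^2T/25\qquad\text{and}\qquad|x_p(T)|\le T .
\end{equation}

Let $h=4\pi/\mathcal M^2$. For every real $a$, Poisson summation and $\mathcal M\ge2$ give
\[
\sum_{k\in\Z}e^{-h(k+a)^2}\le\frac{\mathcal M}2\sum_{k\in\Z}e^{-\pi\mathcal M^2k^2/4}\le0.545\,\mathcal M .
\]
Summing over $u(T-1),\dots,u(0)$ in this order, we get $\sum_{\mathbf u\in\Z^T}e^{-h|\mathcal T\mathbf u|^2}\le(0.545\mathcal M)^T$. So the number of integer words satisfying the first condition in \eqref{eq:words} is at most
\[
\big(0.545\,e^{4\pi/25}\mathcal M\big)^T\le(0.91\mathcal M)^T .
\]
The restriction of $A_p$ to $\mathcal X$ multiplies volume by $\mathcal M$. For each word, the second condition in \eqref{eq:words} therefore confines $x_0$ to a set of volume at most $CT^d\mathcal M^{-T}$, where $C$ depends only on $d$. Thus, for all large $T$, a good point lies in a fixed set of volume at most $CT^d(0.91)^T$. The Borel--Cantelli lemma completes the proof.
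\end{proof}

\section{Compensator design and algebraic loops}\label{sec:design}
\subsection{Design for a prescribed set}
Theorem~\ref{th:white} also applies directly to the scheme of \cite{AFT}, with any gain $E$. Let $\mathcal U=\{x:\|x\|\le1\}$ for a seminorm on $\R^{n_p+n_c}$. Take $A=A_{CL}$, $B=B_E:=[B_p^\top\ \ E^\top]^\top$ and any cell $V$. The compensator is
\begin{equation}\label{eq:compE}
v_1=Ew,\qquad v_2=w,\qquad
\begin{cases}
w=\lambda(\xi,y_c)-y_c,\quad\xi^+=A_{CL}\xi+B_Ew&\text{if }\xi\in S,\\
w=\psi_\Theta(y_c),\quad\xi^+=0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{corollary}\label{cor}
Let $r=0$ and $\kappa\sigma<1$. For small $\delta>0$, the compact set $\mathcal S=\{(x,\xi):\xi\in S,\ |x-\xi|\le\delta\}$ contains the origin, projects into $\mathcal U$, and is uniformly globally finite-time attractive (Definition~\ref{def:ugfta}) for \eqref{eq:loop}, \eqref{eq:compE}.
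\end{corollary}
\begin{proof}
On $\mathcal S$ we have $\|x\|\le\kappa\sigma+\|x-\xi\|\le1$ if $\delta$ is small. In both cases of \eqref{eq:compE}, $u_p\in\Lambda$, $w$ lies in a fixed bounded set, and $x^+=A_{CL}x+B_Ew$. From time one onward, $\xi\in S$ and $(x-\xi)^+=A_{CL}(x-\xi)$. So $x-\xi$ tends to zero, uniformly over bounded sets of initial conditions.
\end{proof}

For an ellipsoid $\mathcal U=\{x:x^\top\hat Ux\le1\}$ and $V=V_\Theta$, the condition is explicit. Let $Q=A_{CL}^\top QA_{CL}+\hat U$, partitioned according to $(x_p,x_c)$. Then
\[
\sigma^2=\frac1{12}\sum_{i=1}^m\theta_i^2\,(B_E^\top QB_E)_{ii},
\]
and the least-squares gain $E=-Q_{22}^\dagger Q_{21}B_p$ minimizes this expression.

\begin{remark}
At an arbitrarily small cost, $S$ can be taken to be a polytope. Apply Theorem~\ref{th:white} to $(A/\varrho,B/\varrho)$, with $\varrho<1$ close to one. The successor in \eqref{eq:select} then lies in $\varrho S$, so any symmetric polytope between $\varrho S$ and $S$ can replace $S$. Evaluating $\lambda$ becomes a linear feasibility problem in $m$ integer variables. For $m=1$ there are at most nine candidates. We do not bound the number of facets.
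\end{remark}

\subsection{Linear output corrections}\label{sec:alg}
The compensators above contain no algebraic loop. The linear correction $v_2=F\psi_\Theta(u_p)$, which is the analogue of the usual anti-windup feedthrough, instead requires solving
\begin{equation}\label{eq:alg}
u=y+F\psi_\Theta(u).
\end{equation}
We call this loop \emph{well posed} if it has exactly one solution $u$ for every $y\in\R^m$.

\begin{theorem}\label{th:loop}
For the truncation quantizer $\q_\Theta$, the loop \eqref{eq:alg} is well posed if and only if a simultaneous permutation of rows and columns makes $F$ strictly lower triangular.
\end{theorem}
\begin{proof}
Sufficiency follows by forward substitution. For necessity, a diagonal change of variables reduces to $\theta_i=1$. It is enough to show that $F$ has a zero column. Indeed, if column $i$ vanishes, then $u_i$ is an explicit function of the other components and does not enter their equations. The remaining loop is then well posed, and induction on $m$ applies.

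Put $M=I+F$. Well-posedness means that $\mathcal N(u)=\q_\Theta(u)+M(u-\q_\Theta(u))$ is a bijection of $\R^m$. On each level set of $\q_\Theta$, this map is affine with linear part $M$. Hence $M$ is invertible, and for every integrable $\varphi$,
\[
\int\varphi(\mathcal N(u))\,du=|\det M|^{-1}\int\varphi(y)\,dy .
\]
Take $\varphi(y)=\int g(\omega)e^{\ii\omega^\top y}d\omega$, with $g$ smooth and compactly supported in $(0,2\pi)^m$. Then $\int\varphi=(2\pi)^mg(0)=0$.

Let $\beta=M^\top\omega$ and $0<\varrho<1$. Write $u_i=\pm(k+t)$, with $k\in\{0,1,\dots\}$ and $t\in[0,1)$. Fubini's theorem gives
\[
\int\varphi(\mathcal N(u))\,\varrho^{\sum_i\lfloor|u_i|\rfloor}du
=\int g(\omega)\prod_{i=1}^m2\operatorname{Re}\frac{\int_0^1e^{\ii\beta_it}dt}{1-\varrho e^{\ii\omega_i}}\ d\omega .
\]
As $\varrho\uparrow1$, the left side tends to zero by dominated convergence. The product converges, uniformly on the support of $g$, to
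\[
(-1)^m\prod_{i=1}^m\frac{\sin(\beta_i/2)}{\beta_i/2}\cdot\frac{\sin\big((F^\top\omega)_i/2\big)}{\sin(\omega_i/2)},
\]
where the first ratio equals one at $\beta_i=0$. Since $g$ is arbitrary, this expression vanishes on $(0,2\pi)^m$. For small $\omega$ in this cube, that forces $\prod_i(F^\top\omega)_i=0$. A product of linear forms that vanishes on an open set has a zero factor. So $F$ has a zero column.
\end{proof}

\begin{remark}
Theorem~\ref{th:loop} is specific to truncation. For rounding to the nearest integer with ties broken upward, any integer matrix $I+F$ of determinant $\pm1$ gives a well-posed loop. For that quantizer, the levels produced by the ill-posed loop $F=7I$ are the points $\lambda$ with $\lambda-y\in8V_\Theta$, up to boundary cases. The rule \eqref{eq:select} can thus be read as a way of choosing among the many solutions of an algebraic loop.
\end{remark}

\section{Examples}\label{sec:ex}
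\begin{example}
The first plant of \cite{AFT} is
\[
x_1^+=x_2,\qquad x_2^+=2x_2+\q_\Theta(u_p),\qquad x_3^+=-3x_1+x_2,
\]
with $\theta_1=0.5$. Let $U=I$. Starting from $B_p$, the sequence $x_2$ begins with $1$ and is otherwise free. Its cost has frequency weight $2+|1-3e^{\ii\omega}|^2=12-6\cos\omega$. By Szeg\H{o}'s theorem, $G$ is the geometric mean of this weight. So $G=6+3\sqrt3$ and $\mu\approx0.837$. Since $\mathcal M=2$, Theorem~\ref{th:reg} shows that no controller of any kind brings all solutions ultimately into $\{|x_p|\le0.33\}$. With references, the worst-case error cannot be less than $0.83$.
\end{example}

In the remaining examples, $\theta_i=1$ and there is no nominal feedback, so $y_c=r$. We compare $\gamma^*$ with the performance of \emph{linear error feedback},
\[
v_2(j)=\sum_{k=0}^jF_k\,\psi(j-k),\qquad\psi=\psi_\Theta(u_p),
\]
where $(F_k)$ is absolutely summable and $F_0$ gives a well-posed loop. Here $\q_\Theta(u_p)-r=\psi+v_2$. Every sequence $\psi$ in $(-1,1)^m$ occurs for some bounded reference: take $u_p=-\psi$ and $r=u_p-v_2$. For a scalar output, the worst-case ultimate error is therefore the sum of the absolute values of the entries of the impulse response from $\psi$.

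\begin{example}
Let $x_p^+=B_p\q_\Theta(u_p)$ with $B_p=[1\ \ \sqrt2]$ and $U=1$. Then $G=B_p^\top B_p$. Since $\Z+\sqrt2\,\Z$ is dense, $\gamma^*=\mu=0$. By Theorem~\ref{th:loop}, $F_0$ has a zero column. So the first impulse response coefficient $B_p(I+F_0)$ has an entry equal to $1$ or $\sqrt2$. Every linear error feedback has worst-case error at least $1$.
\end{example}

\begin{example}
The loss is unbounded with one input as well. That nonlinear feedback can improve peak gains is known \cite{Sto}. To quantify this here, we use power sums due to Montgomery \cite{Mon}, in the way Queff\'elec \cite{Que} used them for Sch\"affer's problem.

Let $p$ be an odd prime and $\chi$ a multiplicative character modulo $p$ of order $p-1$. Put $\omega_a=\chi(a)e^{2\pi\ii a/p}$ for $1\le a<p$, and $\varrho=p^{-1/(2p(p-1))}$. The numbers $t_k=\sum_a(\varrho\omega_a)^k$ satisfy $|t_k|\le\sqrt p$ for all $k\ge1$. If $p(p-1)$ does not divide $k$, this is the bound on Gauss sums. Otherwise it follows from $\varrho^k\le p^{-1/2}$.

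Let the plant be a shift register holding its last $n_p=2p-1$ inputs. Let $|x_p|_U=|c^\top x_p|$, where $c$ lists the coefficients of the real polynomial
\[
b(z)=\prod_{a=1}^{p-1}\Big(1-\frac z{\varrho\omega_a}\Big)\Big(1-\frac z{\varrho\bar\omega_a}\Big).
\]
Szeg\H{o}'s theorem and Jensen's formula give $\sqrt G=\varrho^{-2(p-1)}=p^{1/p}<3/2$. By Theorem~\ref{th:main}, $\gamma^*\le60$ for every $p$.

For linear error feedback, Theorem~\ref{th:loop} gives $F_0=0$. Apart from a delay, the impulse response is $h(z)=b(z)(1+\sum_{k\ge1}F_kz^k)$. It satisfies $h_0=1$ and $0=\sum_ah(\varrho\omega_a)=p-1+\sum_{k\ge1}h_kt_k$. Its worst-case error is thus
\[
\sum_k|h_k|\ge1+\frac{p-1}{\sqrt p}\ge\sqrt{n_p/2}.
\]
\end{example}

\section{Conclusion}\label{sec:con}
For quadratic error measures and worst-case references, the best causal compensation of input quantization is described, within a factor of $80$, by one covering radius. A correction at the controller output achieves this bound, up to an arbitrarily small excess, by choosing among nearby input levels so as to keep a convex set invariant. Well-posed linear error feedback admits no such universal factor.

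The constants have not been optimized, and the construction gives no efficient algorithm for the invariant set. Matching lower bounds remain open for general seminorms, and for reference-free regulation of multi-input or weakly unstable plants.

\begin{thebibliography}{99}\small
\bibitem{AFT} S. Alsamadi, F. Ferrante and S. Tarbouriech. Anti-windup-like compensator synthesis for discrete-time quantized control systems. arXiv:2202.04610, 2022.
\bibitem{ASa} S. Azuma and T. Sugie. Optimal dynamic quantizers for discrete-valued input control. \emph{Automatica}, 44, 2008.
\bibitem{ASb} S. Azuma and T. Sugie. Synthesis of optimal dynamic quantizers for discrete-valued input control. \emph{IEEE Trans. Automat. Control}, 53, 2008.
\bibitem{Ban} W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures Algorithms}, 12, 1998.
\bibitem{Ben} W. R. Bennett. Spectra of quantized signals. \emph{Bell System Tech. J.}, 27, 1948.
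\bibitem{Ber} D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. \emph{IEEE Trans. Automat. Control}, 17, 1972.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Del} D. F. Delchamps. Stabilizing a linear system with quantized state feedback. \emph{IEEE Trans. Automat. Control}, 35, 1990.
\bibitem{DS} L. E. Dubins and G. Schwarz. A sharp inequality for sub-martingales and stopping-times. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem{FGT} F. Ferrante, F. Gouaisbaut and S. Tarbouriech. Stabilization of continuous-time linear systems subject to input quantization. \emph{Automatica}, 58, 2015.
\bibitem{GFL} S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
\bibitem{KL} S. R. Karingula and S. Lovett. An elementary proof of the Koml\'os conjecture. arXiv:2609.20979, 2026.
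\bibitem{KH} V. Kostina and B. Hassibi. Rate-cost tradeoffs in control. arXiv:1612.02126, 2016.
\bibitem{LZ} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem{Mac} A. M. Macbeath. On measure of sum sets II. The sum-theorem for the torus. \emph{Proc. Cambridge Philos. Soc.}, 49, 1953.
\bibitem{Mon} H. L. Montgomery. \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. AMS, 1994.
\bibitem{NE} G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43, 2004.
\bibitem{Oka} H. Okajima. Optimal dynamic quantizers for periodically time-varying systems via cyclic reformulation. arXiv:2611.20515, 2026.
\bibitem{PB} B. Picasso and A. Bicchi. Control synthesis for practical stabilization of quantized linear systems. \emph{Rend. Sem. Mat. Univ. Pol. Torino}, 63, 2005.
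\bibitem{Que} H. Queff\'elec. Sur un th\'eor\`eme de Gluskin--Meyer--Pajor. \emph{C. R. Acad. Sci. Paris S\'er. I}, 317, 1993.
\bibitem{QGD} D. E. Quevedo, G. C. Goodwin and J. A. De Don\'a. Finite constraint set receding horizon quadratic control. \emph{Internat. J. Robust Nonlinear Control}, 14, 2004.
\bibitem{ST} J. Sofrony and M. C. Turner. Anti-windup design for systems with input quantization. \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{Spe} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.
\bibitem{Sto} A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. \emph{IEEE Trans. Automat. Control}, 40, 1995.
\bibitem{ZT} L. Zaccarian and A. R. Teel. \emph{Modern Anti-windup Synthesis}. Princeton University Press, 2011.
\end{thebibliography}

\appendix
\section{Auxiliary results and definitions}\label{app}
\begin{definition}[\cite{AFT}, for compact sets]\label{def:ugfta}
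A compact set is \emph{uniformly globally finite-time attractive} for a discrete-time system if, for every bounded set of initial conditions, there is a time from which all the corresponding solutions lie in it.
\end{definition}

\begin{lemma}\label{lem:BM}
Let $Z$ be uniform on a convex body $\mathcal C$, and let $\mathcal D\subset\mathcal C\times\R^k$ be closed and convex. Then $a\mapsto-\log\Pb((Z,a)\in\mathcal D)$ is a convex, lower semicontinuous function with values in $[0,\infty]$.
\end{lemma}
\begin{proof}
The sections of $\mathcal D$ satisfy $\mathcal D_{(1-t)a+ta'}\supset(1-t)\mathcal D_a+t\mathcal D_{a'}$ for $0<t<1$. The Brunn--Minkowski inequality gives $\operatorname{vol}\mathcal D_{(1-t)a+ta'}\ge(\operatorname{vol}\mathcal D_a)^{1-t}(\operatorname{vol}\mathcal D_{a'})^t$, which is the asserted convexity. The indicator of $\mathcal D$ is upper semicontinuous. By the reverse Fatou lemma, so is the probability.
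\end{proof}

\begin{lemma}[\cite{DS}]\label{lem:mart}
Let $M_0=0,M_1,\dots,M_k$ be a square-integrable martingale with differences $\Delta_i$. Then $\Ex\max_iM_i\le(\sum_i\Ex\Delta_i^2)^{1/2}$.
\end{lemma}
\begin{proof}
The variables $D_i=\max_{l\le i}M_l-M_i$ satisfy $D_i=(D_{i-1}-\Delta_i)_+$. Hence $\Ex D_i^2\le\Ex D_{i-1}^2+\Ex\Delta_i^2$. Finally, $\Ex\max_iM_i=\Ex D_k\le(\Ex D_k^2)^{1/2}$.
\end{proof}

\begin{lemma}[Macbeath \cite{Mac}]\label{lem:torus}
Let $\mathfrak m$ be the normalized Haar measure on $\R^m/\Lambda$. For nonempty compact subsets $X$ and $Y$ of this torus,
\[
\mathfrak m(X+Y)\ge\min\{1,\ \mathfrak m(X)+\mathfrak m(Y)\}.
\]
\end{lemma}

\end{document}
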